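# Can a Coordinatewise Minimax Optimizer Generalize Across Scales? Lower Bounds and the Value of a Safeguard

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned optimizers are commonly *coordinatewise*: one recurrent rule is copied across the coordinates, and each copy reads only its own partial derivatives. We prove that this design cannot adapt to the scale of a minimax problem in the worst case over dimensions, whatever its memory or training. We construct pairs of unconstrained matrix games with the following property. If a deterministic coordinatewise optimizer beats the classical bound by a large factor $s$ on the first game, it exceeds that bound by $e^{\Omega(s)}$ on the second.

We then determine what a global safeguard is worth. Suppose the smoothness of a convex-concave problem is only known to lie in $[1,\kappa]$, and a supervisor may broadcast $B$ bits. For at least $\kappa$ gradient queries and $2^B\le\log_2\kappa$, the optimal worst-case loss relative to a tuned method is $\kappa^{1/2^B}$, up to logarithmic factors. The lower bound extends to continuous, locally bounded, dimension-independent rules with private randomness.

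Finally, no broadcast is needed when each player has a known compact convex strategy set and error is measured against the sizes of these sets. We give uncoupled dynamics that do not know the smoothness and attain the optimal $O(1/T)$ last-iterate gap in smooth monotone games.

## 1 Introduction

Consider $\min_x\max_y f(x,y)$ for a convex-concave function $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$. Write $z=(x,y)$. The saddle points of $f$ are the zeros of the monotone operator

$$F(z)=(\nabla_xf(z),-\nabla_yf(z)),\tag{1}$$

and we call $\|F(z)\|$ the *residual*. Suppose $F$ is $L$-Lipschitz and the nearest saddle point is at distance $D$ from the start. Then $T$ gradient queries give residual $O(LD/T)$, which is optimal in high dimension (Yoon & Ryu, 2021). The standard methods attaining this rate use a step size of order $1/L$.

*Learning to optimize* (**L2O**) aims to replace such tuning by training. Shen et al. (2021) brought it to minimax problems with Twin-L2O, a pair of LSTMs built on the design of Andrychowicz et al. (2016). Generalization was their central concern. Their optimizer, trained on matrix games with entries in $[-1,1]$, diverged on denser games with entries in $[-8,8]$. They studied two ways to improve generalization: better training over a wider range of problems, and a *safeguard* that tests a global energy inequality.

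This leaves a basic question: *can training alone make a coordinatewise optimizer work across scales, and if not, how much must a safeguard tell it?*

Classical oracle lower bounds do not answer this question, because a centralized method can estimate $L$ almost for free. Stability analysis of linear recurrences does not answer it either. A learned rule is nonlinear, and it may probe, estimate curvature, restart, or return to an earlier point.

**Contribution:** We answer both parts in the worst case.

- **Training alone cannot suffice** (Theorem 3.1). For every deterministic coordinatewise rule, a large speedup on a small-scale matrix game forces exponential error growth on a larger-scale game. Both games are explicit and independent of the rule.
- **Each safeguard bit takes a square root of the loss** (Theorem 3.2). Let $\gamma=\kappa^{1/2^B}\ge2$ and $T\ge\kappa$. The optimal loss lies between $\Omega(\gamma/\log\gamma)$ and $O((B+1)\gamma)$. In particular, without a safeguard, always using the conservative step $1/\kappa$ is optimal up to a logarithm.
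- **Known strategy sets can replace communication** (Theorem 3.4). In smooth monotone games on compact convex sets, players who know only their own sets and gradients can attain a last-iterate gap of $O(1/T)$. Underestimating the smoothness by a factor $\kappa$ costs only a factor $O(1+\sqrt{\log\kappa})$.

## 2 Related Work

### 2.1 Minimax Optimization

Anchoring gives the optimal residual rate when $L$ is known (Yoon & Ryu, 2021; Lee & Kim, 2021). Diakonikolas (2020) obtains a near-optimal rate without knowing $L$, using tests on whole vectors. Shen & Kılınç-Karzan (2026) give parameter-free extragradient methods with last-iterate guarantees.

Less is known when coordinates or players adapt separately. Ene et al. (2021), building on Bach & Levy (2019), use per-coordinate steps and bound the weak gap of an averaged point. Hsieh et al. (2021) prove convergence of adaptive uncoupled dynamics without a last-iterate rate. Cai & Zheng (2023) obtain the optimal last-iterate rate with a step size that depends on $L$. Cai et al. (2025) convert average-iterate guarantees into last-iterate guarantees for linear utilities. To our knowledge, Theorem 3.4 is the first $O(1/T)$ last-iterate bound for general smooth monotone games whose dynamics are uncoupled and do not use $L$.

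### 2.2 Learning to Optimize

Coordinatewise weight sharing lets a small network handle any dimension (Andrychowicz et al., 2016). Random rescaling during training (Lv et al., 2017) aims to improve generalization within this design. Hierarchical networks (Wichrowska et al., 2017) add communication between coordinates, and so do safeguards based on global tests (Heaton et al., 2020; Shen et al., 2021). Our results separate these two kinds of remedy.

Our criterion is modeled on the price of adaptivity of Carmon & Hinder (2024), where the obstacle is gradient noise. Our gradients are exact, and the obstacle is locality. The indistinguishability argument is in the tradition of anonymous networks (Angluin, 1980) and of path constructions in decentralized optimization (Scaman et al., 2017).

## 3 Method

### 3.1 Main Framework: Coordinatewise Optimizers

*Cell* $i$ controls $z_i=(x_i,y_i)$. At query $z_t$ it receives $g_{t,i}=(\partial_{x_i}f(z_t),\partial_{y_i}f(z_t))$. We translate the initial point to $z_0=0$. A **coordinatewise optimizer** is a sequence of arbitrary maps $\Phi_t:(\mathbb R^2)^t\to\mathbb R^2$, used as

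$$z_{t,i}=\Phi_t(g_{0,i},\dots,g_{t-1,i}),\qquad 1\le t\le T.\tag{2}$$

Only the output $z_T$ is evaluated, so earlier points may be arbitrary probes. The maps may depend on $T$, on $n$, and on any bounds announced in advance.

This model contains gradient descent ascent, extragradient, anchored methods and Adam. It also contains Twin-L2O when its LSTMs are applied coordinate by coordinate, with any weights and any hidden-state size. The min and max updates may differ, and one alternating iteration counts as two queries.

A *matrix game* is $f(x,y)=y^\top(Ax-b)$. Its *norm* is $\|A\|$, which is the Lipschitz constant of $F$. When $Ax^*=b$, it is the game $y^\top Ax$ started from $(-x^*,0)$.

**Theorem 3.1.** *Let $\Lambda>0$, and let $T\ge1$ and $K\ge2$ be integers. There are two matrix games $\mathcal E$ and $\mathcal H$ in dimension $n=KT4^K$, each with a saddle point within distance $1$ of the start. Their norms are at most $\Lambda/(60T)$ and $\Lambda$, respectively. Every coordinatewise optimizer (2) satisfies*

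$$\text{residual on }\mathcal E\ \le\ \frac1{240K}\cdot\frac\Lambda T\quad\Longrightarrow\quad\text{residual on }\mathcal H\ \ge\ \frac{2^K}{480}\cdot\frac\Lambda T.\tag{3}$$

An anchored method with step $1/\Lambda$ has residual $O(\Lambda/T)$ on both games. Improving on this by a sufficiently large multiple of $\log T$ on $\mathcal E$ makes the residual on $\mathcal H$ exceed $\Lambda$, which is worse than not moving at all.

The theorem also rules out any dimension-free guarantee $C(L)D/T$ with polynomial $C$. Suppose such a guarantee holds for all $L$ and $T$, and take $T\ge\Lambda$ in (3). For all large $\Lambda$ we obtain

$$C(\Lambda)\ \ge\ \frac{\Lambda}{480}\,2^{\lfloor\Lambda/(240C(1))\rfloor}.$$

**Rationale of the construction.** Solving $\mathcal E$ requires passing a displacement along a chain of $K$ cells. If each cell of the chain were replaced by a group four times as large as the preceding group, the same behavior would double the norm of the displacement at each link. The field that does this is not the gradient field of a game.

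The key step, Lemma A1, hides that field inside a true matrix game. We stack $3T$ copies and couple neighboring copies strongly. The strong couplings cancel while neighbors move together, so the middle copies cannot notice them within $T$ queries. They nevertheless keep the saddle point near the origin. The proof is in **Appendix A1**.

### 3.2 Improving Generalizability with a Global Safeguard

A **$B$-bit optimizer** is a list of $2^B$ coordinatewise optimizers together with a supervisor who selects one for each problem. This includes any supervisor who broadcasts $B$ bits at fixed times, because fixing the bits fixes the maps in (2). Only information sent *to* the cells is counted. For the lower bound, the supervisor may know $f$ completely.

Define the *price of an unknown scale* by

$$\rho(\kappa,B,T)=\inf_{B\text{-bit optimizers}}\ \sup_{n,\;L\in[1,\kappa],\;f}\ \frac{T\,\|F(z_T)\|}{LD}.\tag{4}$$

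Here $f$ ranges over convex-concave functions with $L$-Lipschitz gradient whose nearest saddle point is at distance $D\in(0,\infty)$.

**Theorem 3.2.** *Let $B\ge0$ be an integer and put $\gamma=\kappa^{1/2^B}$. If $\gamma\ge2$ and $T\ge\kappa$, then*

$$\frac{\gamma}{1440\log_2\gamma}\ \le\ \rho(\kappa,B,T)\ \le\ 8(B+1)\gamma.\tag{5}$$

*The lower bound holds on matrix games of dimension $O(T\kappa^3\log\kappa)$. It remains true if a bound $R\ge D$ is announced and replaces $D$ in (4). Method 1 attains the upper bound without knowing $D$.*

Up to logarithms, the price is $\kappa$ with no safeguard, $\sqrt\kappa$ with one bit, and $\kappa^{1/4}$ with two. Taking $B=\lfloor\log_2\log_2\kappa\rfloor$ reduces it to $O(\log\log\kappa)$. Conversely, any price polylogarithmic in $\kappa$ requires $B\ge(1-o(1))\log_2\log_2\kappa$.

For the upper bound we use the fast extragradient iteration of Lee & Kim (2021). With $w_0=0$ and $\tau_k=k/(k+1)$, it is

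$$w_{k+1/2}=\tau_k(w_k-\eta F(w_k)),\qquad w_{k+1}=\tau_kw_k-\eta F(w_{k+1/2}).\tag{6}$$

As in Shen et al. (2021), the safeguard tests an anchored energy. Ours is

$$E_k=\frac{\eta k}{2}\|F(w_k)\|^2+\langle F(w_k),w_k\rangle.\tag{7}$$

Bisection over the logarithm of the step size follows Carmon & Hinder (2022).

> **Method 1: Safeguarding with $B$ bits**
>
> 1. Set $k=\lfloor T/(2B+2)\rfloor$, $\mathrm{lo}=0$ and $\mathrm{hi}=2^B$.
> 2. Repeat $B$ times:
>    - Set $j=(\mathrm{lo}+\mathrm{hi})/2$, and run $k$ steps of (6) from $0$ with $\eta=\gamma^{-j}$.
>    - The supervisor broadcasts whether $E_k\le0$. If so, set $\mathrm{hi}=j$. Otherwise set $\mathrm{lo}=j$.
> 3. Run $k$ steps of (6) from $0$ with $\eta=\gamma^{-\mathrm{hi}}$, and return $w_k$.

Theorem 3.2 is proved in **Appendix A2**.

**Randomized cells.** Our construction uses cells that move identically, so one might hope that random hidden states or random probes would defeat it. For continuous rules they do not.

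**Proposition 3.3.** *Allow rules $\Phi_t(h,\omega_i)$, where $h$ is the history of cell $i$ and the seeds $\omega_i$ are i.i.d. Suppose each rule is independent of $n$, measurable in $\omega$, continuous in $h$, and bounded on bounded sets of histories uniformly in $\omega$. Under the conditions of Theorem 3.2, the lower bound in (5) holds for the expected residual, with the supremum taken over matrix games of all dimensions.*

The proof is in **Appendix A3**.

### 3.3 Improving Generalizability with Known Strategy Sets

In the constructions above, a cell cannot tell how much of the total distance belongs to it. We now supply that information through constraints.

Let $Z=\prod_iZ_i$, where $Z_i$ is compact and convex with diameter at most $d_i>0$. Player $i$ controls a block $z_i\in Z_i$, which may be a single coordinate. The player knows $Z_i$ and $d_i$, and observes only the block $F_i$ of a monotone operator $F$ at each joint action. We measure error by

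$$\operatorname{Gap}(z)=\max_{w\in Z}\langle F(z),z-w\rangle.$$

For a convex-concave problem, this bounds the duality gap.

> **Method 2: Uncoupled dynamics without the smoothness constant**
>
> All players run these steps in parallel. The player index is omitted, $\Pi$ is the projection onto the player's set, and $F_i$ is evaluated at the joint action. Choose $v_0\in Z_i$ and $\lambda_1>0$, and set $S_0=G_0=0$. For $t=1,2,\dots$:
>
> 1. Play $p_t=(S_{t-1}+v_{t-1})/t$. Set $m_t=tF_i(p_t)-G_{t-1}$.
> 2. Set $u_t=\Pi(v_{t-1}-m_t/\lambda_t)$ and $S_t=S_{t-1}+u_t$.
> 3. Play $z_t=S_t/t$. Set $G_t=tF_i(z_t)$ and $\ell_t=G_t-G_{t-1}$.
> 4. Set $v_t=\Pi(v_{t-1}-\ell_t/\lambda_t)$ and $s_t=\|u_t-v_{t-1}\|^2$.
> 5. Set $\delta_t=\big[\langle\ell_t-m_t,u_t-v_t\rangle-\tfrac{\lambda_t}2\|u_t-v_t\|^2\big]_+$.
> 6. Set $\lambda_{t+1}=\lambda_t+(\delta_t+\lambda_ts_t/2)/d_i^2$.

Each round uses two feasible queries, and they differ by at most $d_i/t$ in block $i$.

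**Theorem 3.4.** *Let $F$ be monotone on $Z$. Let $L_i>0$ be any numbers such that*

$$\sum_i\frac{\|F_i(z)-F_i(z')\|^2}{L_i}\le\sum_iL_i\|z_i-z_i'\|^2\qquad\text{for all }z,z'\in Z.\tag{8}$$

*Put $\kappa=\max\{1,\max_iL_i/\lambda_{1,i}\}$. Then, for every $T\ge1$, Method 2 satisfies*

$$\operatorname{Gap}(z_T)\le\frac1T\Big(\frac12\sum_i\lambda_{1,i}d_i^2+\big(7+4\sqrt{\ln\kappa}\big)\sum_iL_id_i^2\Big).\tag{9}$$

An $L$-Lipschitz operator satisfies (8) with all $L_i=L$. The method does not use the $L_i$, so (9) holds for every admissible choice at once. The order $1/T$ is optimal in high dimension, even for centralized deterministic methods that know $L$ (Ouyang & Xu, 2021).

The proof, in **Appendix A4**, combines three ideas:

- the averaging transformation of Cai et al. (2025), which we show works for nonlinear monotone operators;
- step sizes driven by movement (Bach & Levy, 2019; Ene et al., 2021);
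- the error recursion of AdaHedge (de Rooij et al., 2014).

Theorem 3.4 also shows that, when a radius is known, the dimension in our lower bound must grow with $\kappa$. For an unconstrained problem with a saddle point $\|z^*\|\le R$, give every scalar coordinate the interval $[-2R,2R]$, and take $v_0=0$ and $\lambda_1=1$. Monotonicity gives

$$\operatorname{Gap}(z)=\langle F(z),z\rangle+2R\|F(z)\|_1\ge\langle F(z),z^*\rangle+2R\|F(z)\|_1\ge R\|F(z)\|.$$

So for $L\in[1,\kappa]$, the residual is $O\big(n(1+\sqrt{\log\kappa})LR/T\big)$ with no broadcast.

## 4 Conclusion

For deterministic coordinatewise optimizers on unconstrained problems, worst-case failure to generalize across scales is a property of the architecture. No training procedure removes it. About $\log_2\log_2\kappa$ safeguard bits are necessary and sufficient to make the loss polylogarithmic. On known compact strategy sets, uncoupled players can attain the optimal last-iterate order with no broadcast.

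**Limitation:** The lower bounds concern worst-case, high-dimensional games, and do not predict performance on a particular training distribution. They do not cover networks with unrestricted global inputs, such as loss values or gradient norms. They also do not cover arbitrary cell-specific rules, or randomized rules outside Proposition 3.3. A logarithmic gap remains in (5), and we do not know whether the factor $\sqrt{\ln\kappa}$ in (9) is necessary. We report no experiments.

## A1 Proof of the Exponential Lower Bound

On a direct sum of games, a coordinatewise optimizer runs separately on each summand. Squared residuals and squared distances add, and the norm is the largest norm of a summand. We can therefore pad games to a common dimension with zero summands. Below, the maps $\Phi_t$ are those used in that common dimension.

Given $P,Q\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$, define the *virtual run* by applying (2) while giving cell $i$ the feedback

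$$\big((Q^\top y)_i,\ (Px-b)_i\big).\tag{10}$$

This is the gradient of a game only if $P=Q$.

**Lemma A1.** *Suppose $\|P\|,\|Q\|\le\beta$, where $\beta>0$. There is a matrix game of dimension $3Td$ and norm at most $40T\beta$, with a saddle point within distance $\sqrt{3T}\|b\|/\beta$, on which every coordinatewise optimizer satisfies*

$$\|F(z_T)\|\ge\beta\sqrt T\,\|\xi_T\|-\sqrt{3T}\,\|b\|.\tag{11}$$

*Here $\xi_T$ is the $x$-part of the output of its virtual run.*

*Proof.* We build the game (Step 1), bound its singular values (Step 2), and show that its middle layers follow the virtual run (Step 3).

**Step 1.** Let $m=3T$. Split $x$ and $y$ into layers $x^l,y^l\in\mathbb R^d$ for $1\le l\le m$, and put $x^0=y^{m+1}=0$. Define

$$C_l=4m\beta I+l(P-Q),\qquad (Mx)^l=Px^l+C_l(x^l-x^{l-1}).$$

The game is $y^\top(Mx-\mathbf b)$ with $\mathbf b=(b,\dots,b)$. Its gradients are

$$\nabla_{y^l}f=Px^l-b+C_l(x^l-x^{l-1}),\qquad\nabla_{x^l}f=P^\top y^l+C_l^\top y^l-C_{l+1}^\top y^{l+1}.$$

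Suppose $1<l<m$ and layers $l-1,l,l+1$ hold the same values. Since $C_{l+1}-C_l=P-Q$, we get

$$\nabla_{x^l}f=Q^\top y^l,\qquad\nabla_{y^l}f=Px^l-b.\tag{12}$$

This is exactly the feedback (10).

**Step 2.** Let $(\partial x)^l=x^l-x^{l-1}$. Then $\|\partial x\|\le2\|x\|$. Each $x^l$ is a sum of at most $m$ differences, so $\|x^l\|^2\le m\|\partial x\|^2$, and hence $\|x\|\le m\|\partial x\|$.

For $l\le m$, the singular values of $C_l$ lie in $[2m\beta,6m\beta]$. Therefore

$$\|Mx\|\ge2m\beta\|\partial x\|-\beta\|x\|\ge\beta\|x\|,\qquad\|M\|\le12m\beta+\beta\le40T\beta.$$

The saddle point $(M^{-1}\mathbf b,0)$ thus has norm at most $\sqrt m\|b\|/\beta$.

**Step 3.** We claim that, for $1\le t\le T$, every layer $l$ with $t\le l\le m+1-t$ has received the feedback of the virtual run at all times before $t$.

For $t=1$ this holds because every layer receives $(0,-b)$ at the origin. Suppose it holds for $t$. By (2), all these layers equal the virtual iterate at time $t$. By (12), the layers with $t+1\le l\le m-t$ then receive the virtual feedback at time $t$. This proves the claim.

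At least $T$ layers of the output therefore have $x$-part $\xi_T$. So $\|x_T\|\ge\sqrt T\|\xi_T\|$, and

$$\|F(z_T)\|\ge\|Mx_T-\mathbf b\|\ge\beta\|x_T\|-\|\mathbf b\|$$

gives (11). ∎

*Proof of Theorem 3.1.* Set $\alpha=\Lambda/(120T)$ and $a=1/\sqrt{KT}$.

**Step 1: the easy game.** Consider the chain

$$c(x,y)=\alpha\Big(y_1(x_1-a)+\sum_{j=2}^Ky_j(x_j-x_{j-1})\Big).$$

Its norm is at most $2\alpha$, and its saddle point is $x=(a,\dots,a)$, $y=0$. Let $\mathcal E$ be the direct sum of $T$ copies. It has norm at most $\Lambda/(60T)$ and distance $a\sqrt{KT}=1$.

Let $\hat x_K$ be the last $x$-coordinate of the optimizer's output on the chain. The $K$ derivatives $\partial_{y_j}c$ at that output sum to $\alpha(\hat x_K-a)$. By Cauchy–Schwarz, the residual on $\mathcal E$ is at least $\alpha\sqrt{T/K}\,|\hat x_K-a|$.

The hypothesis of (3) bounds this residual by $\alpha/(2K)$. Hence $|\hat x_K-a|\le a/2$, and so

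$$\hat x_K\ge a/2.\tag{13}$$

**Step 2: amplification.** Take $K$ groups of cells, where group $j$ has $4^{j-1}$ cells. The total is $d=(4^K-1)/3$. Write $\bar x_j,\bar y_j$ for the group means, with $\bar x_0=\bar y_{K+1}=0$. For a cell $i$ in group $j$, define

$$(Px)_i=\alpha(x_i-\bar x_{j-1}),\qquad(Q^\top y)_i=\alpha(y_i-\bar y_{j+1}),\qquad b_i=\alpha a\,\mathbf 1\{j=1\}.$$

Jensen's inequality gives

$$\sum_j4^{j-1}\bar x_{j-1}^2\le4\|x\|^2,\qquad\sum_j4^{j-1}\bar y_{j+1}^2\le\tfrac14\|y\|^2.$$

Thus $\|P\|,\|Q\|\le3\alpha$. Also $\|b\|=\alpha a$, since the first group has one cell.

When the cells within each group agree, (10) gives every cell of group $j$ the feedback of cell $j$ of the chain. By induction on $t$, every cell of group $j$ follows the trajectory of that chain cell. The last group has $4^{K-1}$ cells, so (13) gives $\|\xi_T\|\ge2^{K-2}a$.

**Step 3: the hard game.** Apply Lemma A1 with $\beta=3\alpha$. The resulting game has norm at most $120T\alpha=\Lambda$, dimension at most $T4^K$, and distance at most $a\sqrt T$. Since $K\ge2$, the residual is at least

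$$\alpha a\sqrt T\,\big(3\cdot2^{K-2}-\sqrt3\big)\ge2^{K-2}\alpha a\sqrt T.$$

Let $\mathcal H$ be the direct sum of $K$ copies. Its distance is at most $a\sqrt{KT}=1$, and its residual is at least $2^{K-2}\alpha=2^K\Lambda/(480T)$. Finally, pad both games to dimension $KT4^K$. ∎

## A2 Proof of the Safeguarding Result

*Proof of Theorem 3.2.* Put $J=2^B$. We prove the lower bound (Step 1), establish an energy inequality (Step 2), and analyze the bisection (Step 3).

**Step 1.** Let $K=\lceil\log_2\gamma\rceil+1$. Then $2\le K\le3\log_2\gamma$ and $2^K\ge2\gamma$. For $0\le j\le J$, let $(\mathcal E_j,\mathcal H_j)$ be the games of Theorem 3.1 with $\Lambda=\gamma^j$.

For $0\le i\le J$, let $\mathcal G_i$ be the direct sum of

- $2^J$ copies of $\mathcal H_i$, and
- $2^{J-(j-i)}$ copies of $\mathcal E_j$, for each $j$ with $i<j\le J$.

Since $T\ge\kappa$, every $\mathcal E_j$ has norm at most $1$. Hence $\mathcal G_i$ has norm at most $\gamma^i\in[1,\kappa]$ and distance at most $R=2^{(J+1)/2}$. Pad all these games to dimension $2^{J+1}KT4^K$. This is $O(T\kappa^3\log\kappa)$, because $2^J\le\kappa$.

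Say that a coordinatewise optimizer *succeeds* on $\mathcal G_i$ if

$$\frac{T\|F(z_T)\|}{\gamma^iR}<\frac{\gamma}{480K}.$$

We claim that no optimizer succeeds on both $\mathcal G_i$ and $\mathcal G_j$ when $i<j$. If its residual on $\mathcal E_j$ exceeds $\gamma^j/(240KT)$, then its ratio on $\mathcal G_i$ exceeds

$$\frac{(\gamma/\sqrt2)^{j-i}}{240\sqrt2\,K}\ge\frac\gamma{480K}.$$

Otherwise (3) applies, and its ratio on $\mathcal G_j$ is at least $2^K/(480\sqrt2)\ge\gamma/480$. This proves the claim.

There are $J+1$ games and only $J$ optimizers in the list, so on some game all of them fail. Since $D\le R$ and $K\le3\log_2\gamma$, the lower bound in (5) follows, with either $D$ or $R$ in the denominator. Any other announced radius is handled by rescaling $a$ in Appendix A1, which multiplies all distances and residual bounds by the same factor.

**Step 2.** We show that $E_k\le0$ for all $k$ when $\eta L\le1$. This is the potential argument of Lee & Kim (2021), included for completeness.

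Write $g=F(w_k)$, $h=F(w_{k+1/2})$, $g'=F(w_{k+1})$, $\tau=\tau_k$ and $\theta=1-\tau$. Since $w_{k+1}-w_{k+1/2}=-\eta(h-\tau g)$, the Lipschitz condition gives $\|g'-h\|\le\|h-\tau g\|$. Expanding the squares yields

$$\|g'\|^2-\tau^2\|g\|^2\le2\langle g'-\tau g,h\rangle.\tag{14}$$

The update (6) also gives

$$w_{k+1}-w_k=-\theta w_k-\eta h,\qquad\tau(w_{k+1}-w_k)=-\theta w_{k+1}-\eta h.$$

By monotonicity,

$$0\le\tau\langle g'-g,w_{k+1}-w_k\rangle=-\theta\langle g',w_{k+1}\rangle+\tau\theta\langle g,w_k\rangle-\eta\langle g'-\tau g,h\rangle.$$

Insert (14) and divide by $\theta=1/(k+1)$. Since $\tau/\theta=k$, the result is $E_{k+1}\le\tau E_k$. As $E_0=0$, the claim follows.

**Step 3.** Let $z^*$ be a nearest saddle point. For any $\eta>0$, the inequality $E_k\le0$ and monotonicity imply

$$\tfrac{\eta k}2\|F(w_k)\|^2\le-\langle F(w_k),w_k\rangle\le-\langle F(w_k),z^*\rangle\le D\|F(w_k)\|.\tag{15}$$

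Method 1 maintains two invariants: $\gamma^{\mathrm{lo}}\le L$, and the run with $\eta=\gamma^{-\mathrm{hi}}$ has $E_k\le0$. Both hold initially by Step 2, since $1\le L\le\kappa$. A passed test preserves them directly. A failed test at index $j$ implies $L>\gamma^j$ by Step 2, so it preserves them too.

After $B$ tests, $\mathrm{hi}=\mathrm{lo}+1$. The final run therefore has $1/\eta\le\gamma L$, and (15) bounds its residual by $2\gamma LD/k$.

Each run uses $2k$ queries, including the one at $w_k$, because $w_{1/2}=w_0$. The total is at most $T$. Finally, $T\ge\kappa\ge2^J\ge2B+2$, so $k\ge T/(4B+4)$. This gives the upper bound in (5). ∎

## A3 Proof for Randomized Cells

*Proof of Proposition 3.3.* For each of the $2^B$ randomized optimizers, define the deterministic mean rule $\bar\Phi_t(h)=\mathbb E\,\Phi_t(h,\omega)$. It is continuous by dominated convergence. Step 1 of Appendix A2 gives a matrix game $f$, with norm at most some $L\in[1,\kappa]$ and distance at most $R$, on which every mean rule has residual at least $\gamma LR/(480KT)$.

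Replace each cell of $f$ by a group of $r$ cells. Define $f_r(x,y)=r\,f(\bar x,\bar y)$, where the bars denote the vectors of group means. This is a matrix game with the same norm and with distance at most $\sqrt r\,R$. Its residual is $\sqrt r\,\|F(\bar z)\|$. Every cell of group $i$ receives the $i$-th pair of partial derivatives of $f$ at $\bar z$.

The cells of a group therefore share a history $h$, and their mean position is $r^{-1}\sum_{q=1}^r\Phi_t(h,\omega_{i,q})$. We use the uniform strong law of large numbers: averages of i.i.d. continuous functions on a compact set with an integrable envelope converge uniformly to their mean, almost surely (Jennrich, 1969). It shows that these averages converge to $\bar\Phi_t$ uniformly on compact sets.

By induction on $t$, the group means converge almost surely, as $r\to\infty$, to the run of the mean rule on $f$. This holds for all $2^B$ optimizers simultaneously. So the smallest of their residuals, divided by $\sqrt r$, converges to a limit of at least $\gamma LR/(480KT)$. Fatou's lemma completes the proof. ∎

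## A4 Proof for Uncoupled Dynamics

*Proof of Theorem 3.4.* We bound the gap by a sum of regrets (Step 1), bound each player's regret (Step 2), and combine the players (Step 3).

**Step 1.** In this step all vectors are joint vectors. Let $g_t=F(z_t)$. Then $u_t=tz_t-(t-1)z_{t-1}$ and $\ell_t=tg_t-(t-1)g_{t-1}$, where terms with coefficient zero are omitted at $t=1$. Expanding gives

$$\langle\ell_t,u_t\rangle=t\langle g_t,z_t\rangle-(t-1)\langle g_{t-1},z_{t-1}\rangle+t(t-1)\langle g_t-g_{t-1},z_t-z_{t-1}\rangle.$$

The last term is nonnegative by monotonicity. Summing over $t$ and using $\sum_{t\le T}\ell_t=Tg_T$, we obtain

$$T\langle F(z_T),z_T-w\rangle\le\sum_{t=1}^T\langle\ell_t,u_t-w\rangle\qquad\text{for all }w\in Z.\tag{16}$$

**Step 2.** Fix a player and omit its index. The optimality conditions of the two projections give

$$\langle\ell_t,v_t-w\rangle\le\tfrac{\lambda_t}2\big(\|v_{t-1}-w\|^2-\|v_t-w\|^2-\|v_t-v_{t-1}\|^2\big),$$

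$$\langle m_t,u_t-v_t\rangle\le\tfrac{\lambda_t}2\big(\|v_t-v_{t-1}\|^2-\|u_t-v_t\|^2-s_t\big).$$

Add these inequalities, and then add $\langle\ell_t-m_t,u_t-v_t\rangle$ to both sides. This yields

$$\langle\ell_t,u_t-w\rangle\le\tfrac{\lambda_t}2\big(\|v_{t-1}-w\|^2-\|v_t-w\|^2\big)+\delta_t-\tfrac12\lambda_ts_t.$$

Put $\Delta_t=\sum_{q\le t}\delta_q$. Since $\lambda_t$ is nondecreasing, the first terms on the right sum to at most $\lambda_{T+1}d^2/2$. The update rule gives $\lambda_{T+1}d^2=\lambda_1d^2+\Delta_T+\frac12\sum_t\lambda_ts_t$. Hence

$$\sum_{t=1}^T\langle\ell_t,u_t-w\rangle\le\tfrac12\lambda_1d^2+\tfrac32\Delta_T-\tfrac14\sum_{t=1}^T\lambda_ts_t.\tag{17}$$

Let $e_t=\|\ell_t-m_t\|$. The definition of $\delta_t$ gives both $\delta_t\le de_t$ and $\delta_t\le e_t^2/(2\lambda_t)$. The update rule gives $\Delta_{t-1}\le\lambda_td^2$. Therefore

$$\Delta_t^2-\Delta_{t-1}^2=2\Delta_{t-1}\delta_t+\delta_t^2\le2d^2e_t^2,\qquad\text{so}\qquad\Delta_T^2\le2d^2\sum_te_t^2.\tag{18}$$

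**Step 3.** Restore the player index. Put $H=\sum_iL_id_i^2$ and $W=\sum_{i,t}L_is_{t,i}$. We have $\ell_t-m_t=t(F(z_t)-F(p_t))$ and $z_t-p_t=(u_t-v_{t-1})/t$. So (8) gives $\sum_{i,t}e_{t,i}^2/L_i\le W$. By (18) and Cauchy–Schwarz,

$$\sum_i\Delta_{T,i}\le\sqrt{2HW}.\tag{19}$$

Split $W=W_-+W_+$ according to whether $\lambda_{t,i}<L_i$ or $\lambda_{t,i}\ge L_i$. For each player, the rounds of the first kind form an initial segment. Since $s_{t,i}\le d_i^2$ and $1+x/2\ge e^{x/3}$ on $[0,1]$,

$$\lambda_{t+1,i}\ge\lambda_{t,i}\exp\big(s_{t,i}/(3d_i^2)\big).$$

So the values $s_{t,i}$ in that segment, excluding its last round, sum to at most $3d_i^2\ln\kappa$. The last round contributes at most $d_i^2$. Thus $W_-\le(1+3\ln\kappa)H$. Also $\sum_{i,t}\lambda_{t,i}s_{t,i}\ge W_+$.

Sum (17) over the players and apply (16) and (19):

$$\begin{aligned}T\operatorname{Gap}(z_T)&\le\tfrac12\sum_i\lambda_{1,i}d_i^2+\tfrac3{\sqrt2}\sqrt H\big(\sqrt{W_-}+\sqrt{W_+}\big)-\tfrac14W_+\\&\le\tfrac12\sum_i\lambda_{1,i}d_i^2+H\Big(\tfrac3{\sqrt2}\sqrt{1+3\ln\kappa}+\tfrac92\Big).\end{aligned}$$

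The second line uses $c\sqrt{W_+}-W_+/4\le c^2$ with $c=3\sqrt{H/2}$. The final bracket is at most $7+4\sqrt{\ln\kappa}$, which proves (9). ∎
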